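\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Sb}{\mathbf S}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A UNIVERSAL LAW FOR THE INVERSE OF NEARLY SQUARE MATRICES
WITH I.I.D.\ THIN SHELL ROWS, WITH APPLICATION TO CENTERING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X$ be a real $n\times d$ data matrix, with $n-d$ fixed, whose rows are
independent copies of an isotropic vector $x$. The coordinates of $x$ may be
dependent and need not have a density. We assume, uniformly in $d$ and for
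some $\eta>0$, that for every orthogonal projection $\PP$ of rank $r$ the
variable $|\PP x|^2$ has variance $O(r^{2-\eta})$ and falls below a fixed
fraction of $r$ with probability $O(r^{-1-\eta})$. We prove that, as
$d\to\infty$, the trace and the largest eigenvalues of $(\X^T\X)^+/d$ have the
same limit law as for Gaussian rows. In particular, Edelman's law for the
smallest singular value of a square matrix holds for isotropic log-concave
rows and for rows of $8$-wise independent signs. The main step is a central
limit theorem for the component of an observation orthogonal to its
predecessors. We then treat covariance matrices centered about the sample
mean, and dense $0$--$1$ matrices with fixed row sums.
\end{abstract}

\noindent{\bf AMS(MOS) subject classifications.} 15A09, 15B52, 60B20, 62H10

\bigskip

Riedel's identity [1] gives the Moore-Penrose inverse of a symmetric matrix
$\A$ after an update which raises its rank. If $v$ lies in the column space
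of $\A$ and $w\ne0$ is orthogonal to that space, then
\begin{equation}\label{riedel}
\bigl(\A+(v+w)(v+w)^T\bigr)^+
=\A^+-\frac{wv^T\A^++\A^+vw^T}{|w|^2}+(1+v^T\A^+v)\frac{ww^T}{|w|^4}.
\end{equation}
It replaces the Sherman-Morrison-Woodbury formula [2] when $\A$ is singular,
and it was designed for the sum of squares and products matrix $\X^T\X$ of a
regression. The right side diverges as $w\to0$. When $\X^T\X$ is built up one
observation at a time, the size of its inverse is therefore governed by the
orthogonal components $w$. The identity does not say how these are
distributed.

For Gaussian data the answer is known. Edelman [3] showed that the smallest
singular value of a $d\times d$ standard Gaussian matrix satisfies
\begin{equation}\label{edelman}
\lim_{d\to\infty}\Pr\bigl(\sqrt d\,s_{\min}(\X)\le t\bigr)=1-e^{-t-t^2/2},
\qquad t\ge0 .
\end{equation}
Tao and Vu [4] extended \eqref{edelman} to independent entries with enough
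moments, and Che and Lopatto [5] to sparse independent entries. The covariates
of a regression, however, are seldom independent, even after standardization.
For dependent coordinates, the results known to us bound the order of
magnitude of $s_{\min}$ and do not give its law. See [6] for log-concave rows,
and [7,\,8] for rows with a fixed number of nonzero entries.

In this article we prove \eqref{edelman}, and its analogue for nearly square
matrices, for independent identically distributed rows which satisfy the thin
shell condition \eqref{thin} below. The new ingredient is Theorem 1, which
says that $w$ is asymptotically Gaussian. Projections onto a uniformly random
subspace are Gaussian by a theorem of Sudakov [9] and of Diaconis and Freedman
[10]. Our subspace is generated by the data and is in general not uniform. We
show that it nevertheless contracts fixed tensors almost as fast as a uniform
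subspace. To pass from $w$ to the inverse we use the sampling idea of [4],
with \eqref{riedel} supplying the necessary moment bound.

All vectors are real. We write $M(\A)$ for the column space, $\|\cdot\|$ for
the operator norm, and $|\cdot|$ for the Euclidean norm of a vector, matrix or
tensor. Fix $\kappa\ge2$ and $0<\eta<1$. A random vector $x\in\R^d$ is called
{\it thin shell} if it is isotropic, $\E xx^T=\I$, and if every orthogonal
projection $\PP$ of rank $r\ge1$ satisfies
\begin{equation}\label{thin}
\text{(a)}\ \ \Var|\PP x|^2\le\kappa r^{2-\eta},\qquad
\text{(b)}\ \ \Pr\bigl(|\PP x|^2<r/\kappa\bigr)\le\kappa r^{-1-\eta}.
\end{equation}
Conditions on all projections were used by Srivastava and Vershynin [11] for
covariance estimation. The law of $x$ depends on $d$, but $\kappa$ and $\eta$
do not. Let $x_1,x_2,\dots$ be independent copies of $x$, independent also of
$x$ itself, and put $\A_j=\sum_{i\le j}x_ix_i^T$. ``With high probability''
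means with probability tending to one as $d\to\infty$. Unless stated
otherwise, $C$ denotes constants depending only on $\kappa$, $\eta$ and the
order of the tensors involved.

We record three consequences of \eqref{thin}. First, the projection of $x$
onto any subspace is thin shell in that subspace, with the same constants.

Second, $\E\ip xe^4\le1+\kappa$ for every unit vector $e$. Let $G$ be the
event $|\PP x|^2\ge r/\kappa$, and let $\E_G$ denote expectation restricted to
$G$. Both on and off $G$ we have
$\bigl|1_G/|\PP x|^2-1/r\bigr|\le\kappa\bigl||\PP x|^2-r\bigr|/r^2$. The
Cauchy-Schwarz inequality gives
\begin{equation}\label{first}
\Bigl|\E_G\frac{\ip xe^2}{|\PP x|^2}-\frac1r\Bigr|\le Cr^{-1-\eta/2}.
\end{equation}

Third, the bound
\begin{equation}\label{var}
\Var(x^T\B x)\le\lambda|\B|^2\qquad\text{for all symmetric }\B
\end{equation}
holds with $\lambda=Cd^{1-\eta}$. Indeed, a matrix with eigenvalues
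$\beta_1\ge\dots\ge\beta_d\ge\beta_{d+1}=0$ is a combination of projections of
rank $r$ with coefficients $\beta_r-\beta_{r+1}$. By (a) and summation by
parts, the standard deviation of its quadratic form is at most
$\sqrt\kappa\sum_r\beta_rr^{-\eta/2}$. Now apply the Cauchy-Schwarz
inequality, and split a general $\B$ into its positive and negative parts.

\medskip

{\bf Theorem 1}. Let $x$ be thin shell, let $k\ge1$ be fixed, and let
$d\to\infty$. Then $x_1,\dots,x_d$ are linearly independent with high
probability. Let $w$ be the component of $x$ orthogonal to $M(\A_{d-k})$. The
Prokhorov distance between the conditional law of $w$, given
$x_1,\dots,x_{d-k}$, and the standard Gaussian law on $M(\A_{d-k})^\perp$ tends
to zero in probability. For any nonrandom unit vectors $e\in\R^d$, the
component of $e$ orthogonal to $M(\A_{d-k})$ tends to zero in probability.

\medskip

Proof: We define nested subspaces $F_r$ of dimension $r$, with orthogonal
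projections $\PP_r$, by
$$
F_d=\R^d,\qquad w_r=\PP_rx_{d-r+1},\qquad u_r=w_r/|w_r|,\qquad
F_{r-1}=F_r\cap u_r^\perp .
$$
If $w_r=0$, we let $u_r$ be a measurably chosen unit vector of $F_r$. Until
this happens, $F_r=M(\A_{d-r})^\perp$. In all cases $x_{d-r+1}$ is independent
of $F_d,\dots,F_r$.

For a symmetric tensor $h$, let $h_F$ be its restriction to a subspace $F$.
Let $\tr h$ be the contraction of two of its indices, taken in the space on
which $h$ is defined. Let $h[u^i]$ be the contraction of $i$ indices with a
unit vector $u$. These contractions are zero if the order of $h$ is too small.
Neither restriction nor contraction with $u$ increases the norm. The proof
rests on the following estimate.

\medskip

{\bf Lemma}. For $q\ge1$ and $0<\gamma<1$ there is
$L=L(q,\gamma,\kappa,\eta)\ge1$ with the following property. Let $x$ be thin
shell and satisfy \eqref{var} with $\lambda\ge1$, and let $L\lambda\le K\le d$.
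Then every nonrandom symmetric tensor $h$ of order $q$ satisfies
\begin{equation}\label{contract}
\E|h_{F_K}|^2\le\Bigl(\frac{K+1}{d+1}\Bigr)^{q-\gamma}
\sum_{0\le j\le q/2}\lambda^{-j}|\tr^jh|^2 .
\end{equation}

\medskip

To prove the lemma, let $0<\epsilon<1$ be chosen later and put
$\omega=\epsilon^2/\lambda$. Take $L\ge\max(2q,\epsilon^{-4},\epsilon^{-2/\eta})$.
For $r\ge L\lambda$ we then have
\begin{equation}\label{small}
\omega\le\lambda\omega=\epsilon^2,\qquad \frac1{\omega r}\le\epsilon^2,\qquad
r^{-\eta/2}\le\epsilon .
\end{equation}
The constants $C$ below do not depend on $\epsilon$. Fix $K<r\le d$, condition
on $x_1,\dots,x_{d-r}$, and write
$$
u=u_r,\qquad b_j=\omega^{j/2}\tr^j(h_{F_r}),\qquad
\Phi=\sum_j|b_j|^2 .
$$
Let $b_j'$ and $\Phi'$ be the same quantities for $F_{r-1}$, and let $G$ be the
event $|w_r|^2\ge r/\kappa$.

If $\B$ is a symmetric matrix on $F_r$ with traceless part $\B_0$, then on $G$
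we have $u^T\B u-(\tr\B)/r=w_r^T\B_0w_r/|w_r|^2$. We apply \eqref{var} to
$\B_0$ and sum over the remaining indices. This gives, for any symmetric
tensor $b$ on $F_r$,
\begin{equation}\label{second}
\E_G\bigl|b[u^2]-(\tr b)/r\bigr|^2\le\kappa^2\lambda|b|^2/r^2 .
\end{equation}
Since $\tr b_j=\omega^{-1/2}b_{j+1}$ and $\lambda\le1/\omega$, it follows that
\begin{equation}\label{third}
\E_G|b_j[u^2]|^2\le C\Phi/(\omega r^2).
\end{equation}

The trace in $F_{r-1}$ is the trace in $F_r$ minus the contraction $[u^2]$.
Hence
\begin{equation}\label{binom}
b_j'=\Bigl(\sum_{i=0}^j(-1)^i\binom ji\omega^{i/2}\,b_{j-i}[u^{2i}]\Bigr)_{F_{r-1}}
=\bigl((1-j/r)\,b_j+f_j\bigr)_{F_{r-1}},
\end{equation}
where $f_0=0$ and, for $j\ge1$,
$$
f_j=-j\sqrt\omega\,\Bigl(b_{j-1}[u^2]-\frac{\tr b_{j-1}}r\Bigr)
+\sum_{i=2}^j(-1)^i\binom ji\omega^{i/2}\,b_{j-i}[u^{2i}].
$$
We bound the first term by \eqref{second}. Each of the others has norm at most
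$C\omega|b_{j-i}[u^2]|$, to which \eqref{third} applies. Thus
\begin{equation}\label{err}
\E_G|f_j|^2\le C(\lambda\omega+\omega)\Phi/r^2\le C\epsilon^2\Phi/r^2 .
\end{equation}

Let $\pi_i$ project the $i$-th index of a tensor onto $u$. These projections
commute, so Bonferroni's inequality gives
$\prod_i(1-\pi_i)\le1-\sum_i\pi_i+\sum_{i<i'}\pi_i\pi_{i'}$. Therefore
$$
|(b_j)_{F_{r-1}}|^2\le|b_j|^2-(q-2j)\,|b_j[u]|^2+\binom{q-2j}2|b_j[u^2]|^2 .
$$
When $q>2j$, \eqref{first} and \eqref{small} give
$\E_G|b_j[u]|^2\ge(1-C\epsilon)|b_j|^2/r$. By \eqref{third} and \eqref{small},
$\E_G|b_j[u^2]|^2\le C\epsilon^2\Phi/r$. Combining these bounds with
\eqref{binom} and \eqref{err}, we obtain
$$
\E_G|b_j'|^2\le\Bigl(1-\frac jr\Bigr)^2\Bigl(1-\frac{q-2j}r\Bigr)|b_j|^2
+\frac{C\epsilon\Phi}r
\le\Bigl(1-\frac qr\Bigr)|b_j|^2+\frac{C\epsilon\Phi}r .
$$
The rate $q$ is the same for every $j$, so we may sum over $j$. Off $G$, the
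first form in \eqref{binom} gives $\Phi'\le C\Phi$, and
$\Pr(G^c)\le\kappa\epsilon/r$ by (b). Choosing $\epsilon$ small enough, we
conclude that
$$
\E\Phi'\le\Bigl(1-\frac{q-\gamma}r\Bigr)\Phi .
$$
We iterate this for $r=d,\dots,K+1$. Since
$\sum_{r=K+1}^d1/r\ge\log\frac{d+1}{K+1}$ and $\omega\le1/\lambda$, the lemma
follows.

\medskip

The last assertion of Theorem 1, with $F_k$ in place of $M(\A_{d-k})^\perp$,
is immediate. Take $q=1$, $\gamma=1/2$, $h=e$, $\lambda=Cd^{1-\eta}$ and
$K=\lceil L\lambda\rceil$. For large $d$ we get
$\E|\PP_ke|^2\le\E|\PP_Ke|^2\le Cd^{-\eta/2}$.

The lemma applies only down to dimension $L\lambda$, and $\lambda$ may be
large. We next show that $\lambda$ improves as the dimension falls:
\begin{equation}\label{reduce}
\begin{gathered}
\text{there is a nonrandom $D\to\infty$ such that, with high probability,}\\
\text{$\PP_Dx$ satisfies \eqref{var} on $F_D$ with $\lambda=3$.}
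\end{gathered}
\end{equation}
Here and below the law of $\PP_Dx$ is conditional on $x_1,\dots,x_{d-D}$. Under
this conditioning the lemma applies in $F_D$, with $D$ in place of $d$.

Put $\gamma=\eta^2/8$. Suppose that $D\to\infty$ and that $y=\PP_Dx$ satisfies
\eqref{var} with $\lambda=D^s$, where $0<s\le1-\eta/2$. For large $d$ this is
true with $D=d$ and $s=1-\eta/2$. Let $g$ be standard Gaussian in $F_D$, and
let $h=\E y^{\otimes4}-\E g^{\otimes4}$. If $y'$ is an independent copy of $y$,
then
$$
|\E y^{\otimes4}|^2=\E\ip y{y'}^4\le(1+\kappa)\E|y|^4\le CD^2,
$$
and similarly for $g$. So $|h|\le CD$. Moreover
$$
\ip{\tr h}\B=\operatorname{Cov}(|y|^2,\,y^T\B y)-2\tr\B ,
$$
so $|\tr h|\le3\lambda\sqrt D$ and $|\tr^2h|\le3\lambda D$. The sum in
\eqref{contract} is therefore at most $CD^2$. With $D'=\lceil LD^s\rceil$ the
lemma gives $\E|h_{F_{D'}}|^2\le CD^{4s-2+\gamma}$.

Now $\Var(y^T\B y)=2|\B|^2+\ip h{\B\otimes\B}$. By Markov's inequality, with
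high probability $\PP_{D'}x$ satisfies \eqref{var} with
$$
\lambda'=2+D^{2s-1+\gamma}.
$$
If $2s-1+\gamma\le0$, we have \eqref{reduce}. Otherwise $s>\gamma$, and
$2s-1+\gamma=s^2-(1-s)^2+\gamma\le s^2-\gamma$. For large $d$ it follows that
$\lambda'\le3D^{s^2-\gamma}\le(D')^{s-\gamma}$. We may then repeat the argument
with $(D',s-\gamma)$ in place of $(D,s)$. After at most $1/\gamma$ rounds we
reach \eqref{reduce}.

We now identify the limit. Take $D$ as in \eqref{reduce} and condition on an
outcome for which $\lambda=3$ is valid. Put $y=\PP_Dx$ and $\theta=y/|y|$, with
a fixed unit vector of $F_D$ used if $y=0$. Let $\sigma$ be uniform on the unit
sphere of $F_D$. For $q\ge1$ set
$$
h=D^{q/2}\bigl(\E\theta^{\otimes q}-\E\sigma^{\otimes q}\bigr).
$$
Primes again denote independent copies. Since $\ip\theta\sigma$ and
$\ip\sigma{\sigma'}$ have the same law,
$$
|\tr^jh|^2=D^q\bigl(\E\ip\theta{\theta'}^{q-2j}-\E\ip\sigma{\sigma'}^{q-2j}\bigr)
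\le D^q\,\E|\ip\theta{\theta'}|\le CD^{q-1/2}.
$$
The last step uses $\E\ip y{y'}^2=D$ and (b). We apply the lemma with
$\gamma=1/4$ and the fixed dimension $K=\max(k,\lceil3L\rceil)$. It gives
$$
\E|h_{F_k}|^2\le\E|h_{F_K}|^2=O(D^{-1/4}).
$$
The tensor $h_{F_k}$ is the difference between the $q$-th moment tensors of
$\sqrt D\,\PP_k\theta$ and $\sqrt D\,\PP_k\sigma$, given $F_k$. The moments of
the second vector tend to those of the standard Gaussian law, and that law is
determined by its moments. Hence the conditional law of $\sqrt D\,\PP_k\theta$
tends to it in probability. Since $|y|^2/D\to1$ in probability by (a), the
same holds for $\PP_kx$.

Finally, for $R\ge1$ and $\delta>0$, let $\Omega$ be the event that
$|w_r|^2\ge r/\kappa$ for $R<r\le d$ and $|w_r|^2\ge\delta$ for $1\le r\le R$.
By (b) and the limit just proved,
\begin{equation}\label{omega}
\limsup_{d\to\infty}\Pr(\Omega^c)\le\sum_{r>R}\kappa r^{-1-\eta}
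+\sum_{r\le R}\Pr(\chi_r^2\le\delta).
\end{equation}
The right side can be made arbitrarily small. So with high probability no
$w_r$ vanishes, the observations $x_1,\dots,x_d$ are linearly independent, and
$F_k=M(\A_{d-k})^\perp$. $\Box$

\medskip

The next theorem says that, to leading order, the inverse is determined by the
orthogonal components of the last few observations.

\medskip

{\bf Theorem 2}. Let $x$ be thin shell, let $m$ be a fixed integer of either
sign, and let $n=d+m$. For $k>|m|$, let $\W$ be the $d\times(k+m)$ matrix whose
columns are the components of $x_{d-k+1},\dots,x_n$ orthogonal to
$M(\A_{d-k})$. Put $\Delta=\A_n^+/d-(\W\W^T)^+/k$. Then for every $\epsilon>0$,
\begin{equation}\label{local}
\lim_{k\to\infty}\limsup_{d\to\infty}
\Pr\bigl(\|\Delta\|+|\tr\Delta|>\epsilon\bigr)=0 .
\end{equation}
For each fixed $J$, the trace and the $J$ largest eigenvalues of $\A_n^+/d$
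converge jointly in law. The limit depends only on $m$ and $J$, and is the one
obtained for standard Gaussian rows.

\medskip

Proof: Suppose first that $m\le0$. By Theorem 1 we may restrict attention to
linearly independent $x_1,\dots,x_n$. The vectors $c_i=\A_n^+x_i$ form the dual
basis of their span, and $\A_n^+=\sum_ic_ic_i^T$. We claim that
\begin{equation}\label{tight}
T=\frac1n\sum_{i=1}^n|c_i|^4\quad\text{is bounded in probability.}
\end{equation}
We follow the vector $c=\A_j^+x_i$ as $j$ runs from $i$ to $n$. It starts at
$w_\rho/|w_\rho|^2$, where $\rho=d-i+1$. For $r<\rho$, \eqref{riedel} shows that
adding the observation $x_{d-r+1}$ replaces $c$ by
$$
c'=c-\ip c{x_{d-r+1}}\frac{w_r}{|w_r|^2},\qquad\text{so that}\qquad
|c'|^2=|c|^2\Bigl(1+\frac{\ip e{x_{d-r+1}}^2}{|w_r|^2}\Bigr),
$$
where $e=c/|c|$ depends only on the earlier observations. Take the conditional
expectation of $|c'|^4/|c|^4$, restricted to the condition which $\Omega$
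imposes on $w_r$. For $r>R$, \eqref{first} bounds it by
$1+2/r+Cr^{-1-\eta/2}$. For $r\le R$ it is at most
$1+2/\delta+(1+\kappa)/\delta^2$. With constants depending also on $R$ and
$\delta$, the product of these factors over $r<\rho$ is $O(\rho^2)$, while the
starting value $|w_\rho|^{-4}$ is $O(\rho^{-2})$ on $\Omega$. Thus
$\E(T1_\Omega)$ is bounded uniformly in $d$, and \eqref{omega} gives
\eqref{tight}.

We use an elementary sampling bound, as in [4]. If $z_1,\dots,z_n$ are fixed
vectors and $I$ is a uniformly random set of $k'$ indices, then
\begin{equation}\label{sample}
\E\Bigl|\frac1n\sum_{i=1}^nz_iz_i^T-\frac1{k'}\sum_{i\in I}z_iz_i^T\Bigr|^2
\le\frac1{k'}\cdot\frac1n\sum_{i=1}^n|z_i|^4 .
\end{equation}
This is the variance bound for a mean sampled without replacement. The same
bound holds for the trace of the difference.

Permuting the observations permutes the $c_i$ and preserves the joint law. So
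the error has the same law when $I$ is the set of the last $k'=k+m$ indices.
For $i\in I$ the vectors $c_i$ are orthogonal to $M(\A_{d-k})$, and they form
the basis dual to the columns of $\W$. Hence
$\sum_{i\in I}c_ic_i^T=(\W\W^T)^+$. By \eqref{sample}, for every $t>0$, the
probability that the sampling error or its trace exceeds $\epsilon$ in norm is
at most $\Pr(T>t)+2t/(k'\epsilon^2)$. Since $n/d\to1$, $k'/k\to1$ and
$\tr\A_n^+/n\le\sqrt T$, this proves \eqref{local} for $m\le0$.

Now let $m\ge1$. Let $c_1,\dots,c_d$ be dual to $x_1,\dots,x_d$, let $\Y$ be the
$m\times d$ matrix of the remaining observations, and put
$z_i=(c_i,\Y c_i)\in\R^{d+m}$. Given $x_1,\dots,x_d$, the mean of $|\Y c_i|^4$
is at most $m^2(1+\kappa)|c_i|^4$. So $d^{-1}\sum|z_i|^4$ is bounded in
probability. Define
$$
\Z=\frac1d\Bigl(\sum_{i=1}^dz_iz_i^T+0\oplus\I_m\Bigr),\qquad
\Z'=\frac1k\Bigl(\sum_{i=d-k+1}^dz_iz_i^T+0\oplus\I_m\Bigr),
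$$
with diagonal blocks of orders $d$ and $m$. We permute the first $d$
observations and use \eqref{sample}. Both $\|\Z-\Z'\|$ and
$\tr(\Z_{11}-\Z_{11}')$ tend to zero in the sense of \eqref{local}. By the
Sherman-Morrison-Woodbury formula,
$$
\Z_{11}-\Z_{12}\Z_{22}^{-1}\Z_{21}=\A_n^{-1}/d,\qquad
\Z_{11}'-\Z_{12}'(\Z_{22}')^{-1}\Z_{21}'=(\W\W^T)^+/k .
$$
Clearly $\|\Z\|$ is bounded in probability. So is $\|\Z_{22}^{-1}\|$. Indeed,
$\Z_{22}^{-1}/d=\I_m-\Y\A_n^{-1}\Y^T$ is a diagonal block of the rank $m$
projection $\I_n-\X\A_n^{-1}\X^T$, where $\X$ has rows $x_1^T,\dots,x_n^T$. By
exchangeability, the mean of $\tr\Z_{22}^{-1}$, restricted to nonsingular
$\A_d$, is at most $dm^2/n\le m^2$. The two subtracted terms are therefore
close in operator norm. They have rank at most $m$, so their traces are also
close. This proves \eqref{local}.

Let $\Lambda_d$ be the joint law of the trace and the $J$ largest eigenvalues
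of $\A_{d+m}^+/d$, and let $\Gamma_d$ be this law for Gaussian rows. The
columns of $\W$ are conditionally independent. By Theorem 1, in an orthonormal
basis of $F_k$ the matrix $\W$ converges in law to a $k\times(k+m)$ standard
Gaussian matrix. The corresponding statistics of $(\W\W^T)^+/k$ thus converge
in law to $\Gamma_k$. By \eqref{local},
$$
\lim_{k\to\infty}\limsup_{d\to\infty}\operatorname{dist}(\Lambda_d,\Gamma_k)=0
$$
in the Prokhorov metric. Hence $(\Gamma_k)$ is a Cauchy sequence, and
$\Lambda_d$ converges to its limit. $\Box$

\medskip

Remark: Neither part of \eqref{thin} can be weakened to $\eta=0$ in Theorem 1.
Let $g$ be standard Gaussian. If $x=0$ with probability $1/d$ and
$x=\sqrt{d/(d-1)}\,g$ otherwise, then (a) holds, and (b) holds with $\eta=0$. A
square data matrix now has a zero row with probability tending to $1-1/e$, so
\eqref{edelman} fails as well. If $x=\xi g$, where $\xi$ is independent of $g$
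and $\xi^2$ is uniform on $\{3/4,5/4\}$, then (b) holds, and (a) holds with
$\eta=0$. In this case $w$ is a non-Gaussian scale mixture.

\medskip

For square matrices, the largest eigenvalue of $\A_d^{-1}/d$ is
$1/(d\,s_{\min}^2)$. Theorem 2 and Edelman's result then give the following.

\medskip

{\bf Theorem 3}. Let $\X$ be a $d\times d$ matrix whose rows are independent
copies of a thin shell vector $x$. Then \eqref{edelman} holds. Each of the
following vectors is thin shell, with constants independent of $d$:
\begin{enumerate}
\item[(i)] any isotropic log-concave vector with mean zero, for example a
uniform point of a convex body in isotropic position;
\item[(ii)] a vector with independent coordinates of mean zero and variance
one, whose moments of a fixed order $4+\delta>4$ are uniformly bounded;
\item[(iii)] a vector of $8$-wise independent uniform signs.
\end{enumerate}

\medskip

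Proof: Only the examples need checking. In case (i), $y=\PP x$ is isotropic and
log-concave in dimension $r$. Gu\'edon and Milman [12] proved that any such
vector satisfies
$$
\Pr\bigl(\bigl||y|-\sqrt r\bigr|\ge t\sqrt r\bigr)
\le C\exp\bigl(-c\sqrt r\,\min(t^3,t)\bigr),\qquad t\ge0,
$$
with absolute constants. This gives \eqref{thin} with $\eta=1/3$.

In case (ii), the moment inequality for quadratic forms [13, Lemma B.26] gives
$\E\bigl||\PP x|^2-r\bigr|^p\le Cr^{p/2}$ for $p=2+\delta/2$, with $C$
depending on $\delta$ and the moment bound. This implies (a), and Markov's
inequality gives (b), for any $\eta<\min(1,\delta/4)$.

In case (iii), $(|\PP x|^2-r)^4$ is a polynomial of degree $8$. It has the same
mean as for independent signs, so the preceding bound holds with $p=4$. $\Box$

\medskip

Case (ii) is of the kind treated in [4]. In case (iii) each row can be
generated from $O(\log d)$ random bits [14]. Four-wise independence is not
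enough. It can be realized on $O(d^2)$ points [14], and two rows then coincide
with probability bounded away from zero.

We turn to centering. Centered observations are no longer independent, so
Theorem 2 does not apply to them directly. For independent entries and
$d/n\to c>1$, the effect of centering on the spectrum of the generalized
inverse was studied in [15]. In the nearly square case, \eqref{riedel} shows
that centering costs exactly one observation in the limit, as it does for
Gaussian data.

\medskip

{\bf Theorem 4}. Let $x$ be thin shell with $\E x=0$. Let $m$ be a fixed
integer, let $n=d+1+m$, and put
$$
\bar x=\frac1n\sum_{i=1}^nx_i,\qquad
\Sb=\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T .
$$
For each fixed $J$, the trace and the $J$ largest eigenvalues of $\Sb^+/d$
converge jointly to the limit law of Theorem 2 with parameter $m$.

\medskip

Since $\Sb$ is unchanged by translation, this covers observations with any
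mean.

\medskip

Proof: We adjoin a variable which is never varied. The vector
$\hat x=(1,x)\in\R^{d+1}$ is isotropic. Let $e_0$ be the first coordinate
vector. The range of a rank $r$ projection $\PP$ contains a subspace of
dimension $r-1$ orthogonal to $e_0$. Hence
$|\PP\hat x|^2=|\PP'x|^2+\ip{\hat x}e^2$, where $\PP'$ has rank $r-1$ and $e$ is
a unit vector. Since $\E\ip{\hat x}e^4\le8(2+\kappa)$, the vector $\hat x$ is
thin shell with constants $34\kappa$ and $\eta$.

Theorem 2 therefore applies to $\hat\A=\sum_{i\le n}\hat x_i\hat x_i^T$, with
parameter $m$. In its notation,
$$
\frac{e_0^T\hat\A^+e_0}{d+1}\le\|\Delta\|+\frac1k\|(\W\W^T)^+\|\,|\PP_ke_0|^2
$$
with high probability. For fixed $k$ the last term tends to zero in probability
by Theorem 1. So \eqref{local} gives
\begin{equation}\label{intercept}
e_0^T\hat\A^+e_0/d\to0\quad\text{in probability.}
\end{equation}

Let $a$ be the component of $\bar x$ orthogonal to $M(\Sb)$, and put
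$\hat\Sb=0\oplus\Sb$. Then
$$
\hat\A=\hat\Sb+(v+w)(v+w)^T,\qquad v=\sqrt n\,(0,\bar x-a),\qquad
w=\sqrt n\,(1,a).
$$
By \eqref{riedel}, the positive semidefinite matrix $\hat\A^+$ is supported on
$M(\hat\Sb)\oplus\R w$. Its diagonal blocks there are $\hat\Sb^+$ and the scalar
$\tau=(1+v^T\hat\Sb^+v)/|w|^2$. As $\hat\Sb^+e_0=0$, we have
$\tau=(1+|a|^2)\,e_0^T\hat\A^+e_0$. Since $\E|a|^2\le\E|\bar x|^2=d/n$,
\eqref{intercept} shows that $\tau/d\to0$ in probability. Finally,
$$
\tr\hat\A^+-\tr\Sb^+=\tau,\qquad
\|\hat\A^+-\hat\Sb^+\|\le\tau+\bigl(\tau\|\hat\A^+\|\bigr)^{1/2},
$$
and $\|\hat\A^+\|/d$ is bounded in probability. $\Box$

\medskip

The same argument applies when the unvaried quantity is the row sum. For this
model the order of $s_{\min}$ was settled in [7], and we obtain its limit law.

\medskip

{\bf Theorem 5}. Let the rows of the $n\times n$ matrix $\Q$ be independent and
uniform among the $0$--$1$ vectors with exactly $\ell$ ones, where
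$\ell/n\to p\in(0,1)$. Then for $t\ge0$,
$$
\lim_{n\to\infty}\Pr\Bigl(s_{\min}(\Q)\le t\sqrt{p(1-p)/n}\Bigr)=1-e^{-t-t^2/2}.
$$

\medskip

Proof: Write a row as $(\ell/n)\mathbf 1+bx$, where $b>0$ and
$b^2=\ell(n-\ell)/(n(n-1))\to p(1-p)$. By symmetry, $x$ has mean zero and is
isotropic in $\mathbf 1^\perp$, a space of dimension $d=n-1$.

We use Talagrand's inequality for permutations in the form given in [16]. A
convex $1$-Lipschitz function of a uniformly permuted vector in $[0,1]^n$
deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$,
where $c>0$ is absolute. This applies to $b|\PP x|$. Since $\E|\PP x|^2=r$, the
variable $|\PP x|-\sqrt r$ is uniformly subgaussian, and so $x$ is thin shell.

Let $\hat\X$ be the square matrix with rows $(1,x_i^T)$. Up to an orthogonal
change of coordinates, $\Q/b$ is $\hat\X$ with its first column multiplied by
$\ell/(b\sqrt n)$, a factor which exceeds one for large $n$. Thus $b\,\Q^{-1}$
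and $\hat\X^{-1}$ exist with high probability and differ only in the first row.
The norm of the difference is at most $(e_0^T\hat\A^{-1}e_0)^{1/2}$, which is
$o(\sqrt n)$ in probability by \eqref{intercept}. Now apply Theorem 3 to
$\hat\X$. $\Box$

\medskip

In conclusion, for independent copies of a thin shell vector the orthogonal
component in \eqref{riedel} is asymptotically Gaussian, and this fixes the
limit law of the inverse with or without centering. The results require real,
isotropic, identically distributed observations and a fixed difference $n-d$.
We have not obtained a rate of convergence.

\bigskip

\begin{center}
{\bf REFERENCES}
\end{center}
\begin{enumerate}
\item K.S. Riedel, ``A Sherman-Morrison-Woodbury identity for rank augmenting
matrices with application to centering'', {\it SIAM J. Matrix Anal. Appl.},
{\bf 13}, p.~659, (1992); arXiv:1803.10405.
\item W.W. Hager, ``Updating the inverse of a matrix'', {\it SIAM Review},
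{\bf 31}, p.~221, (1989).
\item A. Edelman, ``Eigenvalues and condition numbers of random matrices'',
{\it SIAM J. Matrix Anal. Appl.}, {\bf 9}, p.~543, (1988).
\item T. Tao and V. Vu, ``Random matrices: the distribution of the smallest
singular values'', {\it Geom. Funct. Anal.}, {\bf 20}, p.~260, (2010).
\item Z. Che and P. Lopatto, ``Universality of the least singular value for
sparse random matrices'', {\it Electron. J. Probab.}, {\bf 24}, (2019).
\item R. Adamczak, O. Gu\'edon, A.E. Litvak, A. Pajor and
N. Tomczak-Jaegermann, ``Condition number of a square matrix with i.i.d.\
columns drawn from a convex body'', {\it Proc. Amer. Math. Soc.}, {\bf 140},
p.~987, (2012).
\item D. Li, A.E. Litvak and T. Yu, ``An upper bound on the smallest singular
value of dense random combinatorial matrices'', arXiv:2604.12233, (2026).
\item Y. Shi, Z. Song, K. Yu and T. Yu, ``An upper bound on the smallest
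singular value of dense signed random combinatorial matrices'',
arXiv:2610.33427, (2026).
\item V.N. Sudakov, ``Typical distributions of linear functionals in
finite-dimensional spaces of high dimension'', {\it Soviet Math. Dokl.},
{\bf 19}, p.~1578, (1978).
\item P. Diaconis and D. Freedman, ``Asymptotics of graphical projection
pursuit'', {\it Ann. Statist.}, {\bf 12}, p.~793, (1984).
\item N. Srivastava and R. Vershynin, ``Covariance estimation for distributions
with $2+\varepsilon$ moments'', {\it Ann. Probab.}, {\bf 41}, p.~3081, (2013).
\item O. Gu\'edon and E. Milman, ``Interpolating thin-shell and sharp
large-deviation estimates for isotropic log-concave measures'',
{\it Geom. Funct. Anal.}, {\bf 21}, p.~1043, (2011).
\item Z.D. Bai and J.W. Silverstein, {\it Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed., Springer, New York, 2010.
\item N. Alon, L. Babai and A. Itai, ``A fast and simple randomized parallel
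algorithm for the maximal independent set problem'', {\it J. Algorithms},
{\bf 7}, p.~567, (1986).
\item T. Bodnar, H. Dette and N. Parolya, ``Spectral analysis of the
Moore-Penrose inverse of a large dimensional sample covariance matrix'',
{\it J. Multivariate Anal.}, {\bf 148}, p.~160, (2016).
\item R. Adamczak, D. Chafa\"{\i} and P. Wolff, ``Circular law for random
matrices with exchangeable entries'', {\it Random Structures Algorithms},
{\bf 48}, p.~454, (2016).
\end{enumerate}

\end{document}
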